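# EXACT GROWTH RATES AND REPEATED TRANSITIONS IN HYPERBOLIC RESIDUAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

What remains of the contraction–expansion threshold of a hyperbolic residual network when its layers are not aligned? Anonymous (2026) computed the threshold for exactly aligned layers and gave sufficient conditions for each regime under small derivative defects and small turning of the residual direction. We solve the perturbed problem. For every dimension, defect bound and turning bound, we determine the largest and smallest possible growth rates of the input Jacobian. Both are given by explicit $2\times2$ problems, and the resulting bounds hold at every depth. This yields necessary and sufficient conditions for guaranteed contraction and for uniform expansion. We then characterize when every perturbed network has a single transition as curvature increases. In dimension two, this holds exactly under an explicit inequality on the perturbation bounds. In dimension three or more, arbitrarily small perturbations allow a periodic network with two layer types to alternate between contraction and expansion any prescribed number of times.

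## 1 INTRODUCTION

Signal propagation is often described by a phase diagram, in which perturbations decay with depth on one side of a critical parameter and grow on the other (Schoenholz et al., 2017). In hyperbolic networks (Ganea et al., 2018), curvature is such a parameter.

Anonymous (2026) made this precise for residual layers $F_\ell(x)=\exp_x^\kappa(hV_\ell(x))$ in curvature $-\kappa^2$. Suppose that the residual direction is parallel along the trajectory, that the speed is $v$, and that $h\nabla V_\ell$ damps the longitudinal direction by $b$ and the transverse directions by $a$. Their Theorem 4.1 shows that the two gains per layer are

$$q=1-b,\qquad G(z)=\cosh z-a\frac{\sinh z}{z},\qquad z=\kappa hv,$$

so the growth rate changes sign exactly once. Their Theorem 4.2 permits a derivative defect $\eta$ and a change of direction $\delta$ at each layer. It bounds the growth factor with a loss of order $\eta+\delta$, and its expansion bound requires that loss to be small. They list two limitations: the conditions do not characterize the two regimes, and no unique threshold is established for perturbed networks.

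We settle both questions for their class of networks. Our contributions are the following.

1. We compute the exact largest and smallest growth rates, with no smallness assumption (Theorem 4.1). The smallest rate has three regimes and depends on the dimension.
2. We deduce exact criteria for contraction and expansion (Corollary 4.2). For small defects, the contraction threshold does not depend on turning, and sufficiently large curvature forces expansion under arbitrary turning.
3. We give a necessary and sufficient condition for all admissible networks to have a single transition (Theorem 4.3). When it fails, the number of transitions is unbounded.

## 2 RELATED WORK

**Hyperbolic residual networks.** The layer form is due to Katsman et al. (2023). The closest work is Anonymous (2026), from which we take the perturbation class, the formula for a layer differential, and the neural parameterization. Alvarado (2026a) surveys composition and stability in hyperbolic networks. Alvarado (2026b) studies curvature that evolves with depth, whereas ours is fixed within each network.

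**Nonexpansive steps on manifolds.** Ghirardelli et al. (2025) give step-size conditions under which the geodesic Euler method is nonexpansive. Murari et al. (2026) construct 1-Lipschitz layers on Hadamard manifolds. These results bound individual steps from above. A lower bound on a deep product must also control cancellation between layers.

**Extremal growth of matrix products.** Our two rates are the joint spectral radius (Rota & Strang, 1960) and the lower spectral radius (Gurvits, 1995) of a compact set of matrices. Bochi & Morris (2015) identify the lower limit of the lower spectral radius under perturbation of a set of invertible matrices. Their formula uses the exterior power given by the first index of domination, which explains the exponents $1$, $1/(d-1)$ and $1/d$ below. We evaluate the rates explicitly for the given set, including singular matrices and points of discontinuity. Our examples use a mechanism central to their work, namely sending an expanded direction into a contracted one.

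**Quadratic forms and pseudospectra.** Invariant cones are a standard tool for Lyapunov exponents (Wojtkowski, 1985; Bochi & Gourmelon, 2009). We obtain optimal ones by separating a convex set of signal energies, an idea from robust control (Megretski & Treil, 1993; Shamma, 1994). Lemma A.2(c) adapts the construction of Alam & Bora (2005) of a nearby matrix with a multiple eigenvalue.

## 3 PRELIMINARIES

**Residual dynamics.** Let $\mathbb H^d_\kappa$, $d\ge2$, be hyperbolic space of curvature $-\kappa^2$. For $C^1$ vector fields $V_\ell$, put $x_{\ell+1}=F_\ell(x_\ell)$ and $\Phi_L=F_{L-1}\circ\cdots\circ F_0$. The growth rate is

$$\lambda=\limsup_{L\to\infty}\frac1L\log\|D\Phi_L(x_0)\|,$$

with the Riemannian operator norm and $\log0=-\infty$. We assume $V_\ell(x_\ell)\ne0$, write $e_\ell$ for its unit direction, and set $z_\ell=\kappa h\|V_\ell(x_\ell)\|$. Parallel transport from $x_\ell$ to $x_{\ell+1}$ is denoted by $P_\ell$.

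**Scalar gains.** Fix $0<a<2$ and $0<b<1$, and let $s(z)=\sinh(z)/z$. The functions $s$ and $G/s=z\coth z-a$ are strictly increasing on $z>0$. By its power series, so is $\cosh z-c\,s(z)$ for each $c\le3$. For $c>0$, this last function equals one exactly at the positive solution $z_*(c)$ of $z\tanh(z/2)=c$. The aligned threshold is $z_*(a)$.

**Admissible networks.** Let $\eta\ge0$ and $0\le\theta\le\pi/2$. A network with its trajectory is *admissible* if, for all $\ell$,

$$\|h\nabla V_\ell(x_\ell)+b\Pi_{\ell,\parallel}+a\Pi_{\ell,\perp}\|\le\eta,\qquad |\langle e_{\ell+1},P_\ell e_\ell\rangle|\ge\cos\theta .$$

Here $\Pi_{\ell,\parallel}$ and $\Pi_{\ell,\perp}$ project onto $\mathbb Re_\ell$ and $e_\ell^\perp$. The value $\theta=\pi/2$ leaves turning unrestricted. The hypothesis $\|e_{\ell+1}-P_\ell e_\ell\|\le\delta$ of Anonymous (2026) corresponds to $\theta=\min\{2\arcsin(\delta/2),\pi/2\}$. All our examples satisfy the turning bound without the absolute value, so they also lie in that class.

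**Layer matrices.** Write $x=(x_1,x_\perp)\in\mathbb R\times\mathbb R^{d-1}$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. Choose orthonormal frames $U_\ell$ with $U_\ell\mathbf e_1=\pm e_\ell$. The signs can be chosen recursively so that

$$R_\ell=U_{\ell+1}^{-1}P_\ell U_\ell\in\mathcal R:=\{R\in O(d):R_{11}\ge\cos\theta\}.$$

The vector $DF_\ell\,\xi$ is the value at time one of the Jacobi field with initial data $(\xi,h\nabla_\xi V_\ell)$. In a parallel frame, its components solve $Y_1''=0$ and $Y_\perp''=z_\ell^2Y_\perp$ (Lee, 2018). Hence

$$J_\ell:=U_{\ell+1}^{-1}DF_\ell(x_\ell)U_\ell=R_\ell\Big(\operatorname{diag}(q,G(z_\ell)I)+\operatorname{diag}(1,s(z_\ell)I)\,\Delta_\ell\Big),\tag{1}$$

where $\Delta_\ell$ is the derivative defect in the frame $U_\ell$, so $\|\Delta_\ell\|\le\eta$.

We call a network *periodic* if $(z_\ell,R_\ell,\Delta_\ell)$ is periodic in suitable frames. For period $n$, its rate is $n^{-1}\log\operatorname{spr}(J_{n-1}\cdots J_0)$, where $\operatorname{spr}$ is the spectral radius.

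## 4 THE EXACT RANGE OF SIGNAL PROPAGATION

Fix $z>0$ and abbreviate

$$g=|G(z)|,\qquad s=s(z),\qquad \gamma=\max\{g-s\eta,0\},\qquad q_-=\max\{q-\eta,0\}.$$

Let $T_\phi$ be the rotation of the plane by $\phi$, and define

$$N_\phi(\rho)=\begin{pmatrix}1&0\\0&s\end{pmatrix}^{-1}\left[\begin{pmatrix}q&0\\0&g\end{pmatrix}-\rho\,T_\phi\right].$$

Writing $\sigma_{\min}$ for the smallest singular value, set

$$\rho_+=\max\{\rho\ge0:\ \sigma_{\min}(N_\phi(\rho))\le\eta\text{ for some }\phi\in[0,\theta]\},$$

$$\Gamma=\{\rho\in\mathbb R:\ \det N_\theta(\rho)\le0,\ \ \sigma_{\min}(N_\theta(\rho))\ge\eta\}.$$

The set $\Gamma=\Gamma(z)$ is compact. If it is nonempty, let $r=\max\Gamma$. Then $\sigma_{\min}(N_\theta(r))=\eta$, so $r$ solves the quartic equation

$$(r^2-2qr\cos\theta+q^2-\eta^2)(r^2-2gr\cos\theta+g^2-s^2\eta^2)=r^2(g-q)^2\sin^2\theta .$$

Finally, put

$$\rho_-=\begin{cases}r,&\Gamma\ne\emptyset,\ g\le q,\\[2pt] (r\,\gamma^{d-2})^{1/(d-1)},&\Gamma\ne\emptyset,\ g>q,\\[2pt] (q_-\gamma^{d-1})^{1/d},&\Gamma=\emptyset.\end{cases}\tag{2}$$

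**Theorem 4.1 (Exact growth rates).** *Let $d\ge2$, $\eta\ge0$, $0\le\theta\le\pi/2$ and $z>0$.*

1. *There is a constant $C=C(q,g,s,\eta,\theta)$ such that every admissible network with $z_\ell\equiv z$ satisfies*
$$\rho_-^L\le\|D\Phi_L(x_0)\|\le C\rho_+^L\qquad\text{for all }L\ge1 .$$
*If $g\ge q$, then $\rho_+=g+s\eta$ and one can take $C=1$.*
2. *Both rates are optimal. The growth rates of periodic admissible networks with $z_\ell\equiv z$ form an interval with infimum $\log\rho_-$ and maximum $\log\rho_+$.*
3. *The displacements may vary. If $G(z)>q$, the lower bound holds whenever all $z_\ell\ge z$. For bounded $(z_\ell)$, the upper bound holds with $\rho_+$ and $C$ computed from $g=\sup_\ell|G(z_\ell)|$ and $s=\sup_\ell s(z_\ell)$.*

*Proof.* See Appendix A. □

For $\eta=\theta=0$, both rates equal $\max\{q,g\}$, which recovers the aligned growth rate. For $\theta=0$ and $g-s\eta\ge q+\eta$, they are $\rho_\pm=g\pm s\eta$. For $\eta=0$, the set $\Gamma$ is nonempty exactly when $\sin\theta\le|g-q|/(g+q)$, and then

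$$r=\tfrac12\Big((g+q)\cos\theta+\sqrt{(g+q)^2\cos^2\theta-4gq}\Big).$$

When $g>q$, this gives

$$\log\rho_-=\log g-\frac{g+q}{2(d-1)(g-q)}\,\theta^2+O(\theta^4).$$

The worst loss caused by turning alone is therefore quadratic in the angle and decreases with dimension. The earlier bound loses a term linear in the angle in every dimension.

For the next two statements, assume $\eta<\min\{a,2-a\}$ and put $z_{\rm c}=z_*(a-\eta)$. Thus $G(z_{\rm c})+s(z_{\rm c})\eta=1$.

**Corollary 4.2.** *Consider admissible networks with constant displacement $z$.*

1. *All of them have $\lambda<0$ if and only if $\rho_+<1$. If $G(z_{\rm c})\ge q$, this is equivalent to $z<z_{\rm c}$, for every $\theta$.*
2. *Their growth rates have a positive infimum if and only if $\rho_->1$. This property persists when $z$ increases. It holds for every $\theta$ if $q_-\gamma^{d-1}>1$, and hence for all large $z$ if $\eta<q$.*

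*Proof.* See Appendix A. □

Between these regimes, the sign of $\lambda$ depends on the network. A *curvature sweep* fixes an admissible sequence $(R_\ell,\Delta_\ell)$ and varies the common displacement $z$ in (1). Section 4.1 shows that this amounts to varying $\kappa$ with all weights fixed. The sweep has a *single transition* if, for some $\bar z>0$, its rate $\lambda(z)$ is negative for $z<\bar z$ and positive for $z>\bar z$.

**Theorem 4.3 (Number of transitions).** *Let $(\eta,\theta)\ne(0,0)$, and consider the condition*

$$d=2,\qquad G(z_{\rm c})>q,\qquad \Gamma(z_{\rm c})\ne\emptyset.\tag{U}$$

1. *If (U) holds, every curvature sweep has a single transition, and*
$$\lambda(z')-\lambda(z)\ge\log\frac{s(z)+s(z')}{2s(z)}>0\qquad(z_{\rm c}\le z<z').\tag{3}$$
2. *If (U) fails, then for every $N$ there are a periodic sweep with two layer types and points $t_1<\dots<t_N$ at which $\lambda$ is alternately negative and positive.*

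*Proof.* See Appendix B. □

In dimension two, (U) reduces to $\sin\theta\le b/(2-b)$ when $\eta=0$, and to $(1+2s(z_{\rm c}))\eta\le b$ when $\theta=0$. In higher dimensions, either kind of perturbation can destroy uniqueness, however small it is.

### 4.1 A NEURAL REALIZATION OF THE EXAMPLES

The sharpness statements require that every admissible matrix sequence come from a network. The construction of Anonymous (2026, Section 4.1) provides this.

Given speeds $v_\ell>0$, matrices $R_\ell\in\mathcal R$ and $\|\Delta_\ell\|\le\eta$, and an initial point and frame $(p_0,U_0)$, define

$$p_{\ell+1}=\exp^\kappa_{p_\ell}(hv_\ell U_\ell\mathbf e_1),\qquad U_{\ell+1}=P_\ell U_\ell R_\ell^{-1},$$

$$hf_\ell(y)=hv_\ell\mathbf e_1-\operatorname{diag}(b,aI)\,y+\Delta_\ell\tanh(y),\qquad V_\ell(x)=\mathcal P_{p_\ell\to x}U_\ell f_\ell(U_\ell^{-1}\log^\kappa_{p_\ell}x).$$

Here $\mathcal P$ denotes parallel transport along geodesics.

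**Proposition 4.4.** *For every $\kappa>0$, this network of hidden width $d$ is admissible along the trajectory $(p_\ell)$. Its layer matrices are (1), with $z_\ell=\kappa hv_\ell$.*

*Proof.* We have $V_\ell(p_\ell)=v_\ell U_\ell\mathbf e_1$, so $F_\ell(p_\ell)=p_{\ell+1}$. The transported frame is parallel along each geodesic from $p_\ell$. Therefore $hU_\ell^{-1}\nabla V_\ell(p_\ell)U_\ell=hDf_\ell(0)=-\operatorname{diag}(b,aI)+\Delta_\ell$. Finally, $\langle e_{\ell+1},P_\ell e_\ell\rangle=(R_\ell)_{11}\ge\cos\theta$. □

## 5 NUMERICAL ILLUSTRATION

We evaluate the formulas at $d=4$, $a=0.5$ and $b=0.3$, the values used by Anonymous (2026). The table shows the guaranteed growth factor per layer. Its first row is their expanding configuration. The entries are rounded values of the two theoretical bounds, and involve no simulation.

| Displacement | $\eta$ | $\theta$ | Earlier lower bound | Exact value $\rho_-$ |
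|---|---|---|---|---|
| $[1.47,1.53]$ | $0.01$ | $\arctan 0.01$ | 1.545 | 1.575 |
| $1.5$ | $0$ | $10^\circ$ | 1.238 | 1.621 |
| $1.5$ | $0$ | $90^\circ$ | does not apply | 1.327 |

At $z=1.5$ and $\eta=0$, the earlier condition certifies expansion up to about $11.6^\circ$. In fact, expansion holds under arbitrary turning. The set $\Gamma$ disappears at about $23.7^\circ$, where $\rho_-$ jumps from $1.425$ to $1.327$. With the same damping, $d=2$ and $\eta=0$, a single transition is guaranteed exactly when $\theta\le\arcsin(3/17)\approx10.2^\circ$.

## 6 CONCLUSIONS AND FUTURE WORK

We determined the range of growth rates of hyperbolic residual networks with bounded derivative defects and bounded turning. Under perturbation, the aligned threshold widens to a window described by $\rho_+$ and $\rho_-$. Every network changes phase once in this window under (U), and otherwise the number of changes is unbounded.

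Two natural questions remain. One is whether randomly drawn perturbations restore a single transition in higher dimensions. The other is whether comparable formulas hold in variable curvature, where the transverse symmetry used here is lost.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI model. The proofs have not been checked with a proof assistant.

## A PROOFS OF THE GROWTH BOUNDS

Put $D=\operatorname{diag}(q,gI)$ and $S=\operatorname{diag}(1,sI)$, and let

$$\mathcal A=\{R(D+S\Delta):R\in\mathcal R,\ \|\Delta\|\le\eta\}.$$

The set $\mathcal R$ is invariant under left and right multiplication by $1\oplus O$ with $O\in O(d-1)$. Taking $O=-I$ shows that $\mathcal A$ is exactly the set of matrices (1) at displacement $z$, whatever the sign of $G(z)$.

We also use the family $\widetilde{\mathcal A}$ defined in the same way from $\widetilde D=\operatorname{diag}(g,qI)$ and $\widetilde S=\operatorname{diag}(s,I)$. We write $\mathcal A(z)$ and $\widetilde{\mathcal A}(z)$ when the displacement matters.

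Every $R\in\mathcal R$ is the product of a rotation by at most $\theta$ in a plane containing $\mathbf e_1$ and a matrix $1\oplus O$. Scaling this angle and $\Delta$ to zero deforms any element of $\mathcal A$ to $(1\oplus O)D$ within $\mathcal A$. We call this *straightening*. It applies equally to $\widetilde{\mathcal A}$.

### A.1 Reduction to the plane

With $D,S$ taken in dimension two, a *planar matrix* is

$$J_{\phi,\Delta}=T_\phi^{-1}(D+S\Delta),\qquad |\phi|\le\theta,\quad\|\Delta\|\le\eta .$$

For such a matrix, $J_{\phi,\Delta}\oplus cI_{d-2}\in\mathcal A$ whenever $|c-g|\le s\eta$. Moreover,

$$\det(J_{\phi,\Delta}-\rho I)=s\det(N_\phi(\rho)+\Delta).\tag{4}$$

The matrices $N_\phi$ and $N_{-\phi}$ are conjugate by $\operatorname{diag}(1,-1)$. Hence $\rho_+$ is the largest real eigenvalue of any planar matrix, and $\rho_+\ge\max\{q,g\}$. Exchanging the coordinates shows that the planar matrices built from $\widetilde D,\widetilde S$ have the same eigenvalues as those built from $D,S$.

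**Lemma A.1.** *Suppose that $\rho>0$ is not an eigenvalue of any planar matrix. Then there is a form $Q(x)=p_1x_1^2+p_2\|x_\perp\|^2$, with coefficients independent of $d$, such that*

$$Q(Jx)>\rho^2Q(x)\qquad(J\in\mathcal A,\ x\ne0).$$

*Its coefficients satisfy $p_i(D_{ii}^2-\rho^2)>0$ for $i=1,2$. The same holds for $\widetilde{\mathcal A}$, with $\widetilde D$ in place of $D$.*

*Proof.* Let $\mathcal K$ be the set of triples $(X,Y,Z)$ of vectors in $[0,\infty)^2$ such that

$$X_1+X_2=1,\qquad \sum_{i=1}^2\frac{(\sqrt{Y_i}-D_{ii}\sqrt{X_i})^2}{S_{ii}^2}\le\eta^2,$$

$$Z_1+Z_2=Y_1+Y_2,\qquad \sum_{i=1}^2\sqrt{Y_iZ_i}\ge(Y_1+Y_2)\cos\theta .$$

This set is compact. It is convex because the geometric mean is concave and $D_{ii}\ge0$.

Write $\mathcal E(x)=(x_1^2,\|x_\perp\|^2)$. For a unit vector $x$, $y=(D+S\Delta)x$ and $R\in\mathcal R$, we claim that $(\mathcal E(x),\mathcal E(y),\mathcal E(Ry))\in\mathcal K$. The first inequality follows from $\|S^{-1}(y-Dx)\|\le\eta$ and the reverse triangle inequality in each block. The second says that the angles made by $y$ and $Ry$ with the line $\mathbb R\mathbf e_1$ differ by at most $\theta$. This is the triangle inequality for angles between lines.

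Suppose that $Z=\rho^2X$ for some triple in $\mathcal K$. Take coordinatewise roots $\xi=\sqrt X$ and $\zeta=\sqrt Y$. The matrix $\Delta=S^{-1}(\zeta-D\xi)\xi^\top$ has norm at most $\eta$, and $(D+S\Delta)\xi=\zeta$. A rotation by at most $\theta$ takes $\zeta$ to $\sqrt Z=\rho\xi$. Thus $\rho$ is an eigenvalue of a planar matrix, a contradiction.

The compact convex set $\{Z-\rho^2X:(X,Y,Z)\in\mathcal K\}$ therefore misses the origin. Strict separation gives $(p_1,p_2)$. The sign conditions follow by taking $J=D$ and $x=\mathbf e_i$. The proof for $\widetilde{\mathcal A}$ is identical. □

For a real $2\times2$ matrix $N$, put $\nu(N)=-\operatorname{sgn}(\det N)\,\sigma_{\min}(N)$. This function is continuous, and $\Gamma=\{\rho:\nu(N_\theta(\rho))\ge\eta\}$. We have

$$\nu(N)\ge\eta\iff\det(N+\Delta)\le0\ \text{ for all }\|\Delta\|\le\eta.\tag{5}$$

Indeed, a perturbation of norm less than $\sigma_{\min}(N)$ preserves the sign of the determinant, which gives the forward implication. Conversely, write $N=O_1\operatorname{diag}(\|N\|,-\nu(N))O_2$ with rotations $O_i$. If $\nu(N)<\eta$, then $\Delta=\eta O_1O_2$ makes the determinant positive.

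**Lemma A.2.**

(a) *Each $\rho\in\Gamma$ lies between $q$ and $g$, with $|\rho-q|\ge\eta$ and $|\rho-g|\ge s\eta$. If also $\rho>0$, $(\eta,\theta)\ne(0,0)$ and $0\le t<1$, then $\rho$ is not an eigenvalue of any planar matrix with bounds $(t\eta,t\theta)$.*

(b) *If $\Gamma\ne\emptyset$, some planar matrix $J_*$ has spectral radius $r$.*

(c) *If $\Gamma=\emptyset$, some planar matrix with $|\phi|<\pi/2$ has nonreal eigenvalues.*

*Proof.* Write $\chi_\phi(\rho)=s\det N_\phi(\rho)=\rho^2-(q+g)\rho\cos\phi+qg$.

(a) The inequality $\chi_\theta(\rho)\le0$ forces $\rho\ge0$, and then $(\rho-q)(\rho-g)=\chi_0(\rho)\le0$. If $|\rho-q|<\eta$, some $\Delta$ of norm less than $\eta$ satisfies $D+S\Delta=\operatorname{diag}(\rho,g)$. Then $\det(N_\theta(\rho)+\Delta)$ must be negative. But it equals $\rho(\rho+g)(1-\cos\theta)/s\ge0$. Using $\operatorname{diag}(q,\rho)$ in the same way proves $|\rho-g|\ge s\eta$.

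It follows that $q+g\ge|q-g|\ge(1+s)\eta$, so every $B=D+S\Delta$ has nonnegative trace. Consequently

$$\det(B-\rho T_\phi)=\det B+\rho^2-\rho\cos\phi\operatorname{tr}B-\rho\sin\phi\,(B_{21}-B_{12})$$

attains its maximum over $|\phi|\le\theta$ at $\phi=\theta$ or $\phi=-\theta$. By (5), $\nu(N_\phi(\rho))\ge\eta$ for all $|\phi|\le\theta$. If $\eta>0$, the last assertion now follows from (4). If $\eta=0$, it follows because $\chi_\phi(\rho)$ is strictly increasing in $|\phi|$.

(b) Take $\rho_j\downarrow r$ with $\rho_j>r$. By (4) and (5), there are $\Delta_j$ such that the characteristic polynomial of $J_{\theta,\Delta_j}$ is positive at $\rho_j$ and nonpositive at $r$. Its roots are real, and the larger lies in $[r,\rho_j)$. A subsequential limit $J_*=J_{\theta,\Delta_*}$ has eigenvalues $r$ and $\mu\le r$.

It remains to show $\mu\ge-r$. If $\eta=0$, the trace and determinant of $J_*$ are nonnegative, so $\mu\ge0$. If $\eta>0$, then $r>0$ by (a). For $t<1$, part (a) and the strict inequality in Lemma A.1 show that $-r$ is not an eigenvalue of $J_{t\theta,t\Delta_*}$. Thus $\det(J_{t\theta,t\Delta_*}+rI)$ stays positive on $[0,1)$. Its limit $2r(r+\mu)$ is nonnegative.

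(c) The function $\nu(N_\theta(\rho))$ tends to $-\infty$ as $|\rho|\to\infty$. It attains a maximum $\eta_0<\eta$ at some $\rho_0$. If $\eta_0<0$, then $J_{\theta,0}$ has no real eigenvalue.

Otherwise, we find $\Delta_0$ of norm $\eta_0$ for which $\rho_0$ is a double eigenvalue of $J_{\theta,\Delta_0}$. If $\eta_0=0$, then $\chi_\theta\ge0$ vanishes at $\rho_0$, and we take $\Delta_0=0$. If $\eta_0>0$, put $N=N_\theta(\rho_0)$ and $H=S^{-1}T_\theta$. There are unit vectors $x,y$ with

$$Nx=\eta_0y,\qquad N^\top y=\eta_0x,\qquad y^\top Hx=0 .$$

When the singular value $\eta_0$ is simple, the last equation is the vanishing of its derivative at $\rho_0$. When it is double, $N=\eta_0O$ for a reflection $O$. Then $\det(O^\top H)<0$, so $x^\top O^\top Hx$ takes both signs. We choose a unit zero $x$ of this form and set $y=Ox$.

Let $\Delta_0=-\eta_0yx^\top$. The matrix $J_{\theta,\Delta_0}-\rho_0I=H^{-1}(N+\Delta_0)$ has right null vector $x$ and left null vector $H^\top y$. These are orthogonal, so the eigenvalue is double.

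A real $2\times2$ matrix with a double eigenvalue is a limit of real matrices with nonreal eigenvalues. Since $\eta_0<\eta$ and $\Delta\mapsto J_{\theta,\Delta}$ is an affine bijection, one of these matrices is planar. Finally, having nonreal eigenvalues is an open condition, so we may decrease the angle slightly if it equals $\pi/2$. □

**Lemma A.3.** *Suppose $\Gamma\ne\emptyset$. Let $\mathcal B=\mathcal A$ if $g\le q$, and $\mathcal B=\widetilde{\mathcal A}$ if $g>q$. Every product $W$ of $L$ elements of $\mathcal B$ satisfies $W_{11}\ge r^L$. If $g>q$ and $(\eta,\theta)\ne(0,0)$, then $\mathcal B$ preserves a cone $\{x:x_1\ge c\|x_\perp\|\}$ with $0<c<\infty$.*

*Proof.* The case $\eta=\theta=0$ is immediate. If $r=0$, Lemma A.2(a) gives $g=\eta=0$, and $W_{11}=q^L\prod_\ell(R_\ell)_{11}\ge0$.

In the remaining cases, let $\mathcal B_t$ be the family with bounds $(t\eta,t\theta)$, where $t<1$. Lemmas A.1 and A.2(a) give a form $Q_t=x_1^2-c_t^2\|x_\perp\|^2$, with $c_t>0$, such that $Q_t(Jx)>r^2Q_t(x)$ for $J\in\mathcal B_t$ and $x\ne0$. For a product from $\mathcal B_t$, we obtain

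$$W_{11}^2\ge Q_t(W\mathbf e_1)\ge r^{2L}.$$

Thus $W_{11}$ never vanishes during straightening. It ends at $\max\{q,g\}^L>0$, so $W_{11}\ge r^L$. Letting $t\uparrow1$ proves the first claim.

Similarly, if $x\neq0$ and $x_1\ge c_t\|x_\perp\|$, then $Q_t(Jx)>0$, and straightening gives $(Jx)_1>0$. So $\mathcal B_t$ preserves this cone. When $g>q$, fix $J\in\mathcal B_{1/2}$ with $J_{12}J_{21}\ne0$, using a small rotation or a small off-diagonal defect. Applying it to $\mathbf e_1$ and $c_t\mathbf e_1\pm\mathbf e_2$ gives

$$|J_{12}|/J_{11}\le c_t\le J_{11}/|J_{21}|\qquad(1/2\le t<1).$$

Any limit point of $c_t$ as $t\uparrow1$ defines the required cone. □

### A.2 Growth of hyperplane volumes

The cofactor matrix is $\operatorname{cof}M=(\det M)M^{-\top}$, extended by continuity. It is multiplicative, and $\|\operatorname{cof}M\|\le\|M\|^{d-1}$. For unit vectors $m,n$, the number $|m^\top(\operatorname{cof}M)n|$ is the product of the singular values of the compression of $M$ from $n^\perp$ to $m^\perp$. To see this, use orthonormal bases beginning with $n$ and $m$.

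**Lemma A.4.** *Let $K=\operatorname{diag}(q,kI)$ with $k>0$, and let $\|\Delta\|\le\eta$. Suppose that unit vectors $m,n$ satisfy*

$$\tau:=km_1n_1-q\|m_\perp\|\|n_\perp\|>\eta.$$

*Then $m^\top\operatorname{cof}(K+\Delta)\,n\ge(k-\eta)^{d-2}(\tau-\eta)$.*

*Proof.* Let $\sigma_1,\dots,\sigma_{d-1}$ be the singular values of the compression $M:n^\perp\to m^\perp$ of $K$. We have

$$m^\top(\operatorname{cof}K)n=k^{d-2}\big(km_1n_1+q\langle m_\perp,n_\perp\rangle\big)\ge k^{d-2}\tau>0,$$

so $\prod_i\sigma_i\ge k^{d-2}\tau$. A unit vector $x\perp n$ satisfies $x_1^2+n_1^2\le1$. Hence $|x_1|\le\|n_\perp\|$ and $\|x_\perp\|\ge|n_1|$, which gives

$$\|Mx\|=\|m\wedge Kx\|\ge\|km_1x_\perp-qx_1m_\perp\|\ge\tau .$$

Thus every $\sigma_i\ge\tau$. We claim that

$$\prod_i(\sigma_i-\eta)\ge(k-\eta)^{d-2}(\tau-\eta).\tag{6}$$

This is clear for $d=2$. For $d\ge3$, choose a three-dimensional subspace containing $\mathbf e_1,m,n$. It is invariant under $K$, and $K=kI$ on its orthogonal complement. So $d-3$ singular values equal $k$. The other two, $\sigma\le\sigma'$, satisfy $\sigma\sigma'\ge k\tau$.

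If $\sigma\ge k$, then (6) follows from $k\ge\tau$. Otherwise $\tau\le\sigma<k$, so $\sigma+k\tau/\sigma\le k+\tau$, and

$$(\sigma-\eta)(\sigma'-\eta)\ge(\sigma-\eta)(k\tau/\sigma-\eta)\ge(k-\eta)(\tau-\eta).$$

This proves (6).

For $0\le t\le1$, the compression of $K+t\Delta$ has singular values at least $\sigma_i-\eta>0$, by Weyl's inequality. Hence $m^\top\operatorname{cof}(K+t\Delta)n$ stays positive, and (6) gives the result. □

**Lemma A.5.** *Suppose $G(z)>q$ and $\Gamma(z)\ne\emptyset$. If $J_\ell\in\mathcal A(z_\ell)$ with all $z_\ell\ge z$, then*

$$\|\operatorname{cof}(J_{L-1}\cdots J_0)\|\ge(r\gamma^{d-2})^L .$$

*Proof.* Put $k=g/s$. Lemma A.2(a) gives $\gamma=s(k-\eta)\ge r>0$. A matrix $J\in\mathcal A(z')$, with $z'\ge z$, has the form $RS'(K'+\Delta)$, where primes denote values at $z'$. Here $s'\ge s$ and $k'\ge k$. Define

$$J^\#=(s')^{d-2}R\,\widetilde S'\operatorname{cof}(K'+\Delta)=\pm\operatorname{cof}J .$$

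We first show that, for all vectors $m,n$,

$$\mu:=\min_{B\in\widetilde{\mathcal A}(z)}m^\top Bn>0\quad\Longrightarrow\quad m^\top J^\#n\ge\gamma^{d-2}\mu.\tag{7}$$

Let $y=R^\top m$ and

$$\psi(s,k)=sk\,y_1n_1-q\|y_\perp\|\|n_\perp\|-\eta\|n\|\sqrt{s^2y_1^2+\|y_\perp\|^2}.$$

This equals $m^\top Bn$ for some $B=R(1\oplus O)(\widetilde D+\widetilde S\Delta_1)$ in $\widetilde{\mathcal A}(z)$. Indeed, choose $On_\perp$ opposite to $y_\perp$, and then choose $\Delta_1$ of rank one to minimize the expression. Hence $\psi(s,k)\ge\mu>0$, and in particular $y_1n_1>0$.

The quotient $\psi(s,k)/s$ is then nondecreasing in both variables, so $\psi(s',k')\ge\mu$. Lemma A.4, applied to the normalizations of $\widetilde S'y$ and $n$, gives

$$m^\top J^\#n\ge\big(s'(k'-\eta)\big)^{d-2}\psi(s',k')\ge\gamma^{d-2}\mu .$$

This proves (7).

Let $f_j(n)$ be the minimum of $\mathbf e_1^\top Wn$ over products $W$ of $j$ elements of $\widetilde{\mathcal A}(z)$, with $f_0(n)=n_1$. Suppose $f_j(n)>0$. Applying (7) to $m=W^\top\mathbf e_1$, for every product $W$ of length $j-1$, yields

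$$f_{j-1}(J^\#n)\ge\gamma^{d-2}f_j(n)>0.$$

By Lemma A.3, $f_L(\mathbf e_1)\ge r^L$. Iterating gives $\mathbf e_1^\top J_{L-1}^\#\cdots J_0^\#\mathbf e_1\ge(r\gamma^{d-2})^L$. □

### A.3 Proof of Theorem 4.1

**Upper bound.** Every $J\in\mathcal A$ satisfies $\|J\|\le\max\{q,g\}+s\eta$. If $g\ge q$ or $\eta=0$, this number is an eigenvalue of a diagonal planar matrix. It then equals $\rho_+$, and the bound holds with $C=1$.

Otherwise, apply Lemma A.1 with $\rho>\rho_+$. Both coefficients are negative. Normalize their sum to $-1$ and let $\rho\downarrow\rho_+$ along a convergent subsequence. We obtain a nonzero seminorm $|x|_*=(w_1x_1^2+w_2\|x_\perp\|^2)^{1/2}$ with

$$|Jx|_*\le\rho_+|x|_*\qquad(J\in\mathcal A).\tag{8}$$

Its kernel is invariant under $\mathcal A$. Since $\eta>0$, neither $\mathbb R\mathbf e_1$ nor $\mathbf e_1^\perp$ is invariant. Thus $|\cdot|_*$ is a norm, and (8) gives the upper bound. In the earlier cases, (8) holds for the Euclidean norm.

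This argument uses only $q>0$, $g\ge0$ and $s\ge1$. For variable displacements, apply it to the suprema $g,s$ in part 3. The norm $y\mapsto\max_{R\in\mathcal R}|Ry|_*$ is invariant under $1\oplus O(d-1)$. By convexity, it is nondecreasing in $\|y_\perp\|$ when $y_1$ is fixed. With $u=\Delta_\ell x$, we have

$$\|G(z_\ell)x_\perp+s(z_\ell)u_\perp\|\le g\|x_\perp\|+s\|u_\perp\|.$$

The right side is attained at parameters $(g,s)$ by turning $u_\perp$ parallel to $x_\perp$, which changes neither $u_1$ nor $\|u\|$. Hence (8) holds for every $J_\ell$.

**Lower bound.** The first case of (2) follows from Lemma A.3. The second follows from Lemma A.5 and $\|\operatorname{cof}W\|\le\|W\|^{d-1}$. If $G(z)<-q$, the same proof applies with $z'=z$, since $\mathcal A$ depends on $G$ only through $g$.

For all parameters, Weyl's inequality gives

$$|\det J|=s^{d-1}\big|\det\big(\operatorname{diag}(q,(g/s)I)+\Delta\big)\big|\ge q_-\gamma^{d-1}.\tag{9}$$

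Together with $\|W\|^d\ge|\det W|$, this proves the third case. Lemma A.5 already allows $z_\ell\ge z$. So does (9) when $G(z)>0$, because $\gamma$ is then nondecreasing in the displacement. This completes parts 1 and 3.

**Sharpness.** By Proposition 4.4, each product $W$ of $n$ elements of $\mathcal A$ defines a periodic network with growth factor $\operatorname{spr}(W)^{1/n}$. Straightening moves this factor continuously to $\max\{q,g\}$, so these factors form an interval. A planar matrix with eigenvalue $\rho_+$, extended by $gI_{d-2}$, attains its maximum. It remains to approach $\rho_-$.

If $\Gamma\ne\emptyset$ and $g\le q$, then $J_*\oplus gI_{d-2}$ has spectral radius $r$, by Lemma A.2.

For the other cases, let $W$ be a product of $n$ planar matrices. Extend each factor by $\gamma I_{d-2}$, and follow the last by the cyclic permutation $\mathbf e_2\to\mathbf e_3\to\dots\to\mathbf e_d\to\mathbf e_2$. The result is a product of $n$ elements of $\mathcal A$, with characteristic polynomial

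$$X^d-W_{11}X^{d-1}-\gamma^{n(d-2)}\big(W_{22}X-\det W\big).\tag{10}$$

For $d=2$, the power of $\gamma$ is read as one. Recall that the roots of $X^d+\sum_jc_jX^{d-j}$ have modulus at most $2\max_j|c_j|^{1/j}$.

Suppose $\Gamma\ne\emptyset$ and $g>q$, and take $W=J_*^n$. Its entries are $O(nr^n)$, and $|\det W|\le r^{2n}$. Since $r\le\gamma$, we have $r\le\rho_-$. Also $r\gamma^{d-2}=\rho_-^{d-1}$. Thus $c_j=O(n\rho_-^{jn})$ in (10), and the roots are $O(n\rho_-^n)$.

Suppose $\Gamma=\emptyset$. By Lemma A.2(c), some planar matrix $E$ has eigenvalues $\mu e^{\pm i\omega}$, with $\mu>0$ and $0<\omega<\pi$. Set $j=2$ if $q_-\le\gamma$, and $j=1$ otherwise. The sequence $\mu^{-m}(E^m)_{jj}$ is a nonzero sinusoid of frequency $\omega$, so it is negative for some $m$. The planar matrices form a connected set containing $D$, and $(D^m)_{jj}\ge0$. Hence some planar matrix $B$ satisfies $(B^m)_{jj}=0$.

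For $n>m$, take $W=B^m\operatorname{diag}(q_-,\gamma)^{n-m}$. The constant term of (10) is $O(\rho_-^{d(n-m)})$. The other terms are controlled as follows.

- If $q_-\le\gamma$, then $W_{22}=0$, $W_{11}=O(q_-^{n-m})$ and $q_-\le\rho_-$.
- If $q_->\gamma$, then $W_{11}=0$, $W_{22}=O(\gamma^{n-m})$ and $\gamma\le\rho_-$.

In both cases the roots are $O(\rho_-^{n-m})$. Taking $n$th roots and letting $n\to\infty$ completes the proof. □

### A.4 Proof of Corollary 4.2

The criteria $\rho_+<1$ and $\rho_->1$ follow from Theorem 4.1.

Assume $G(z_{\rm c})\ge q$. For $z<z_{\rm c}$, the monotonicity statements in Section 3 give

$$q+s\eta<1,\qquad G+s\eta<1,\qquad -G+s\eta\le a+\eta-1<1 .$$

Thus $\rho_+\le\max\{q,g\}+s\eta<1$. For $z\ge z_{\rm c}$, we have $\rho_+=G+s\eta\ge1$.

If $\rho_-(z)>1$, then $G(z)>1$, because $\rho_-\le\max\{q,g\}$ and $G>-1$. Parts 2 and 3 of Theorem 4.1 then give $\rho_-(z')\ge\rho_-(z)$ for $z'\ge z$. The last assertion follows from (9), since $\gamma\to\infty$ as $z\to\infty$. □

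## B PROOF OF THE TRANSITION THEOREM

### B.1 A single transition under (U)

Let $z\ge z_{\rm c}$. Exchange the two coordinates and, where necessary, multiply a layer matrix by $-1$. These operations do not depend on $z$ and preserve norms of products. Since $R_{22}=\pm R_{11}$ in $O(2)$, each layer becomes

$$J(z)=R\operatorname{diag}(s,1)\big(\operatorname{diag}(k,q)+\Delta\big)\in\widetilde{\mathcal A}(z),\qquad k=G/s .$$

Lemma A.3 gives a cone $\mathcal C=\{x_1\ge c|x_2|\}$ preserved by $\widetilde{\mathcal A}(z_{\rm c})$.

Suppose that $\widetilde{\mathcal A}(z)$ preserves $\mathcal C$, and let $z'>z$. For $x\in\mathcal C$, write $J(z)x=Ry$ and $J(z')x=Ry'$. Then $y_2'=y_2$. Also $y_1'\ge(s'/s)y_1$, because $k'>k$ and $x_1\ge0$. With $\beta=(s+s')/(2s)>1$,

$$J(z')x-\beta J(z)x=\Big(y_1'-\frac{s'}s\,y_1\Big)R\mathbf e_1+(\beta-1)\,R\operatorname{diag}(1,-1)\,y .$$

The vector $R\mathbf e_1=g^{-1}R\widetilde D\mathbf e_1$ lies in $\mathcal C$. So does $R\operatorname{diag}(1,-1)y$, because $R\operatorname{diag}(1,-1)\in\mathcal R$. Therefore

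$$J(z')x-\beta J(z)x\in\mathcal C\qquad(x\in\mathcal C).\tag{11}$$

Taking $z=z_{\rm c}$ shows that every $\widetilde{\mathcal A}(z')$ with $z'\ge z_{\rm c}$ preserves $\mathcal C$. Thus (11) holds for all $z_{\rm c}\le z<z'$.

Let $W_L(z)$ be the product of the first $L$ layers. By induction, $W_L(z')x-\beta^LW_L(z)x\in\mathcal C$ for $x\in\mathcal C$. The first coordinate is comparable to the norm on $\mathcal C$, and $\mathcal C$ contains a basis. Hence $\|W_L(z')\|\ge c'\beta^L\|W_L(z)\|$, with $c'>0$ independent of $L$. This proves (3).

By Theorem 4.1, $-\infty<\lambda(z_{\rm c})\le0$. By (3), $\lambda$ increases strictly to infinity on $[z_{\rm c},\infty)$. By Corollary 4.2, it is negative below $z_{\rm c}$. The single transition is therefore at $\bar z=\sup\{z\ge z_{\rm c}:\lambda(z)\le0\}$. □

### B.2 Arbitrarily many transitions when (U) fails

A *layer type* is the matrix (1), viewed as a function of $z$ with $(R,\Delta)$ fixed.

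**Lemma B.1.** *Let $A(z),E(z)$ be layer types, $u$ a unit vector, and $\mathcal I$ a compact interval. Suppose that on $\mathcal I$:*

1. *$A=\alpha uu^\top+A_0$, where $A_0u=A_0^\top u=0$, $\alpha>1$ and $\alpha\operatorname{spr}(A_0)<1$.*
2. *As $m\to\infty$, a positive multiple of $u^\top E(z)^mu$ equals $\cos(m\omega(z)+\psi(z))+o(1)$ uniformly, where $\omega,\psi$ are continuous and $\omega$ is not constant.*

*Then for every $N$ there are $m,n$ and $t_1<\dots<t_N$ in $\mathcal I$ at which $\operatorname{spr}(A^nE^m)$ is alternately below and above one.*

*Proof.* The length of the range of $m\omega+\psi$ tends to infinity. So for a large fixed $m$, the continuous function $u^\top E^mu$ changes sign more than $N$ times. Choose $t_1<\dots<t_N$ at which it is alternately zero and nonzero.

As $n\to\infty$, we have $\alpha^{-n}A^nE^m\to uu^\top E^m$, whose spectral radius is $|u^\top E^mu|$. At the nonzero points, therefore, $\operatorname{spr}(A^nE^m)\to\infty$. At the zeros,

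$$A^nE^mA^n=\alpha^n\big(uu^\top E^mA_0^n+A_0^nE^muu^\top\big)+A_0^nE^mA_0^n\longrightarrow0 .$$

There $(A^nE^m)^2\to0$, so the spectral radius tends to zero. One large $n$ works at all $N$ points. □

The following three cases cover every failure of (U). In each, we construct $A,E,u$ satisfying Lemma B.1.

**Case 1: $d=2$.** There is $z_1\ge z_{\rm c}$ with

$$\Gamma(z_1)=\emptyset,\qquad 0<G(z_1)\le1\le G(z_1)+s(z_1)\eta .$$

If $G(z_{\rm c})>q$, take $z_1=z_{\rm c}$. Otherwise $\eta>0$, and we choose $z_1$ with $G(z_1)=q$. Lemma A.2(a) then shows that $\Gamma(z_1)$ is empty.

Choose $\eta'\in[0,\eta]$ with $G(z_1)+s(z_1)\eta'=1$. Put $u=\mathbf e_2$ and $A=\operatorname{diag}(q,G+s\eta')$. Condition 1 holds just to the right of $z_1$.

Let $E$ be the layer type supplied by Lemma A.2(c) at $z_1$, with angle $|\phi|<\pi/2$. Near $z_1$ it has nonreal eigenvalues $\mu,\bar\mu$. We can write $u^\top E^mu=\operatorname{Re}(w\mu^m)$, where $w$ is continuous in $z$ and $\operatorname{Re}w=1$.

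If $\omega=\arg\mu$ were constant on an interval, the identity $(\operatorname{tr}E)^2=4\cos^2\omega\,\det E$ would extend to all $z>0$ by analyticity. But with $k=G/s\to\infty$, we have $\operatorname{tr}E=sk\cos\phi+O(s)$ and $\det E=O(sk)$. This is a contradiction, so condition 2 holds.

**Case 2: $d\ge3$ and $\eta>0$.** Use no turning, and set

$$u=\mathbf e_2,\qquad A=\operatorname{diag}\big(q,\ G+s\eta',\ (G-s\eta')I_{d-2}\big),$$

$$E=\operatorname{diag}(q,GI)+s\eta\,(\mathbf e_3\mathbf e_2^\top-\mathbf e_2\mathbf e_3^\top).$$

At $z=z_*(a)$, a sufficiently small $\eta'\in(0,\eta]$ gives $\alpha>1$ and

$$\alpha\operatorname{spr}(A_0)=(1+s\eta')\max\{q,1-s\eta'\}<1.$$

Condition 1 therefore holds nearby. Moreover, $u^\top E^mu=\operatorname{Re}\big((G+is\eta)^m\big)$. The argument $\omega=\arctan(\eta s/G)$ is strictly decreasing in $z$, which gives condition 2.

**Case 3: $d\ge3$ and $\theta>0$.** Use no defect. Fix $0<\phi<\theta$, and let $T$ rotate the plane of $\mathbf e_1,\mathbf e_2$ by $\phi$. Let $O$ permute $\mathbf e_2,\dots,\mathbf e_{d-1}$ cyclically and fix $\mathbf e_1,\mathbf e_d$. Put

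$$u=\mathbf e_d,\qquad A=TO\operatorname{diag}(q,GI),\qquad \alpha=G.$$

At $z=z_*(a)$ we have $G=1$ and $\|A\|\le1$. Suppose that a complex eigenvector $x\perp\mathbf e_d$ has an eigenvalue of modulus one. Then $\|Ax\|=\|x\|$ forces $x_1=0$, and $(Ax)_1=0$ forces $(Ox)_2=0$. Hence $Ax=Ox$. So $x$ is an eigenvector of a cyclic permutation with a zero coordinate in the cycle, which is impossible. Thus $\operatorname{spr}(A_0)<1$, and condition 1 holds just to the right of $z_*(a)$.

Let $O'$ send $\mathbf e_2$ to $\mathbf e_d$ and $\mathbf e_d$ to $-\mathbf e_2$, and fix the other basis vectors. Put $E=TO'\operatorname{diag}(q,GI)$. Write $c=\cos\phi$, $\sigma=\sin\phi$ and $t=q/G\in(0,1)$. On the invariant span of $\mathbf e_1,\mathbf e_2,\mathbf e_d$,

$$\frac EG=\begin{pmatrix}tc&0&\sigma\\ t\sigma&0&-c\\0&1&0\end{pmatrix},$$

with characteristic polynomial $X^3-tcX^2+cX-t$. This polynomial has positive derivative, is negative at $0$, and is positive at $1$. It therefore has one real root $\xi\in(0,1)$ and two nonreal roots $\mu,\bar\mu$. The relations between roots and coefficients give

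$$t=\frac{\xi(\xi^2+c)}{1+c\xi^2},\qquad |\mu|^2=\frac{\xi^2+c}{1+c\xi^2}>\xi^2,\qquad 4\cos^2(\arg\mu)=\frac{\sigma^4}{1+c^2+c(\xi^2+\xi^{-2})}.$$

The first identity shows that $\xi$ is injective as a function of $z$. The last then shows that $\arg\mu$ is not constant on any interval.

Finally,

$$G^{-m}u^\top E^mu=\operatorname{Re}(w\mu^m)+w_0\xi^m,$$

with $w,w_0$ continuous in $z$. The left side equals $1$ for $m=0$ and $0$ for $m=1$, so $w\ne0$. Since $\xi<|\mu|$, condition 2 holds on a compact interval just to the right of $z_*(a)$.

In all three cases, Proposition 4.4 realizes the periodic repetition of $A^nE^m$ as a curvature sweep. This proves Theorem 4.3. □

## C LIMITATIONS

The results concern the input Jacobian along one trajectory in constant negative curvature. They do not address training, parameter gradients or generalization.

Sharpness refers to the full class defined by the operator-norm and turning bounds. A parameterization covering only part of this class, such as one using Frobenius normalization, may have a narrower range of rates.

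For displacements varying in $[z_-,z_+]$, both bounds are optimal when $G(z_-)>q$, since constant displacements approach them. We do not claim optimality for all other displacement intervals.

The networks with many transitions are specially constructed, and their periods may be long. Theorem 4.3 does not say that such behavior is typical.
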